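# Bayesian Active Learning with Abstention Feedbacks in a Single Batch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian pool-based active learning with a budget of $N$ queries and a labeler who may abstain. Nguyen et al. gave two sequential greedy algorithms for this problem, one within a factor $1-1/e$ of the optimal expected version space reduction and one within that factor of the optimal worst-case reduction. We prove that these guarantees require no interaction. For every prior and every $N\ge5$, one efficiently computable batch meets both at once, against the optimal fully sequential policies. We then determine the best expected utility attainable in polynomial time, for large $N$, as a function of the optimum. As the optimum tends to one, the factor rises from $1-1/e$ to $1-1/(2e)$ for one batch and to $1-1/e^2$ for two. Unless P = NP, neither curve can be improved at any point, and further rounds do not help.

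## 1. Introduction

We consider a learner who may send $N$ examples from a pool to a labeler. The labeler may decline to label an example, and such a query still uses up budget. Nguyen, Ho, Xu, Dinh and Nguyen [1] treat this problem with their BALAF framework, which maintains a posterior over both the classifier and the abstention rate. Their main theorems give an average-case $(1-1/e)$-approximation for one greedy algorithm and a worst-case $(1-1/e)$-approximation for another. The utility is the prior mass eliminated from the version space.

Both algorithms wait for each response before choosing the next query. This is a real cost in crowdsourcing, where tasks are posted in bulk. The learner must also decide in advance which of the two guarantees to pursue.

Our first result removes both restrictions. We select all $N$ queries before seeing any feedback, and this one set achieves the factor $1-1/e$ in the average case and in the worst case. The benchmarks remain the best sequential policies. The prior is arbitrary, so abstentions may also depend on the labels.

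Our second result replaces the average-case factor by sharp curves. Let $\gamma$ be the optimal expected utility and $\rho=\sqrt{1-\gamma}$. For large $N$, two batches attain
$$\left(1-\tfrac1e\right)\gamma+\left(\tfrac1e-\tfrac1{e^2}\right)(1-\rho)^2,$$
and it is NP-hard to guarantee more with any number of rounds. One batch attains the same value when $\gamma\le\gamma_0\approx0.935$. Above this threshold it follows a second explicit curve, which is also optimal.

| Policy | Rounds | Objectives with factor $1-1/e$ | Average-case factor as $\gamma\to1$, $N\to\infty$ |
|---|---|---|---|
| Bounds of [1] | $N$ | one per algorithm | $0.632$ |
| Theorem 5.1 | 1 | both at once | at least $0.632$ |
| Theorem 5.2(a) | 1 | average, asymptotically | $0.816$, optimal for one round |
| Theorem 5.2(b) | 2 | average, asymptotically | $0.865$, optimal for any number of rounds |

## 2. Related Work

The average-case factor $1-1/e$ comes from adaptive submodularity [2], and the worst-case factor for least confidence is due to [4]. Cuong et al. [3] analyze non-adaptive, adaptive and batch versions of the maximum Gibbs error rule, comparing each with the best policy of its own kind. Our batch is compared with the best sequential policy.

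Two later works are closest to ours. Esfandiari, Karbasi and Mirrokni [5] obtain the average-case factor $1-1/e-\varepsilon$ against the sequential optimum with $O(\log n\log N)$ rounds on a pool of size $n$. They also show that general adaptive submodular utilities admit no constant factor with $o(\log n)$ rounds. Tang [6] gives a sequential policy with factor close to $1-e^{-1/2}$ in the average and worst cases simultaneously. Both works cover more utilities than we do. For version space reduction, we reduce the number of rounds to one and raise the simultaneous factor to $1-1/e$.

Constant adaptivity gaps are known for submodular maximization with independent items [7], whereas the responses here are arbitrarily correlated. For correlated minimum-cost covering, any fixed number of rounds loses a polynomial factor [8].

Several of our tools are borrowed. Answering each query by its majority response (Lemma A.1) is a standard argument for greedy decision trees [9, 10]. Growing a tree one leaf at a time is familiar from top-down tree induction [11]. Separating balanced splits from chains of imbalanced ones is an idea used by Li, Liang and Mussmann [12]. Our lower bounds combine Feige's theorem [13] with the usual encoding of sets as binary tests [14].

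## 3. Pool-Based Active Learning with Abstention Feedbacks

Let $\mathcal X$ be a finite pool and $\mathcal Y=\{1,\dots,\ell\}$ the label set. The labeler holds a labeling $f:\mathcal X\to\mathcal Y$ and an abstention pattern $k:\mathcal X\to\{0,1\}$. The response to $x$ is $\omega(x)=0$ if $k(x)=1$, and $\omega(x)=f(x)$ otherwise. A prior on $(f,k)$ induces a distribution $q$ on $\Omega=\mathcal O^{\mathcal X}$, where $\mathcal O=\{0,\dots,\ell\}$. Our proofs apply to any finite set $\mathcal O$ and any $q$ that is not a point mass.

A *cell* is the set of all $\omega$ with prescribed responses on some subset of the pool. As in [1], we assume that predictive probabilities are available, or equivalently that the mass $q(C)$ of a cell can be evaluated.

A *policy* $\pi$ is a decision tree of depth at most $N$. Its leaves are cells that partition $\Omega$, and reaching the leaf $L$ yields utility $1-q(L)$. The two objectives are
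$$G_{\rm avg}(\pi)=1-\sum_Lq(L)^2,\qquad G_{\rm worst}(\pi)=1-\max_Lq(L).$$
We write $\mathrm{OPT}_{\rm avg}$ and $\mathrm{OPT}_{\rm worst}$ for their maxima over all policies. Both are positive. A *batch* is a policy that queries a fixed set. Extra queries refine the partition and so cannot decrease either objective.

**Two readings of the utility.** The proofs in [1] treat abstention as one more response, which gives the objectives above. The utility displayed in that paper is slightly different. For a queried set $S$ it is $1-q_0[\mathbf Y=f(S)\wedge\mathbf Z=k(S)]$, where $q_0$ is the prior on $(f,k)$. This also credits labels that were withheld.

Under the displayed utility, the greedy algorithms have no constant guarantee. Take $N=1$. Let $x_1$ always be refused and have a uniform binary label, and let $x_2$ never be refused and have label 2 with probability $\varepsilon$. Both algorithms choose $x_2$ and earn at most $2\varepsilon$, while $x_1$ earns $1/2$.

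We therefore work with $G_{\rm avg}$ and $G_{\rm worst}$. Corollary 5.4 shows that our single-batch guarantees hold for the displayed utility as well.

## 4. A Batch Framework

For a cell $C$, let
$$x(C)\in\arg\min_{x\in\mathcal X}\ \max_{o\in\mathcal O}\ q(C\cap\{\omega(x)=o\}).$$
This is the worst-case criterion of [1], evaluated at the posterior given $C$. Their average-case criterion minimizes $\sum_oq(C\cap\{\omega(x)=o\})^2$ instead.

To *split* $C$ is to divide it according to the response to $x(C)$. The parts of positive mass are its *children*. The mass outside a heaviest child is
$$\Delta(C)=\max_x\min_oq(C\cap\{\omega(x)\ne o\}).$$
This formula shows that $\Delta(C')\le\Delta(C)$ whenever $C'\subseteq C$.

All our algorithms start by simulating splits, without contacting the labeler.

> **Algorithm 1: Offline splitting.**
> **Input:** a prior $q$, a number of steps $K$, and a priority function on cells.
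> 1. Start with the tree whose only node is $\Omega$, and with $S=\emptyset$.
> 2. Repeat $K$ times: take a leaf $C$ of highest priority, add $x(C)$ to $S$, and split $C$.
> 3. Return $S$ and the tree.

The responses to $S$ determine which leaf contains $\omega$. Hence the batch $S$ is at least as good as the tree under both objectives. With priority $q$ or $\Delta$, the algorithm evaluates polynomially many masses. With priority $q$ it evaluates $O(K|\mathcal X||\mathcal O|)$, as many as $K$ steps of a sequential greedy algorithm.

## 5. Batch Algorithms with Theoretical Guarantees

The proofs for this section are in the Appendix.

### 5.1 The Heaviest-Cell Algorithm

Run Algorithm 1 for $N$ steps with priority $q(C)$, and query the resulting set.

The reason this works is that a batch loses to a sequential policy when it must share its budget among several cells. At most two disjoint cells can have mass above $1/3$, and a split that creates two such cells gains enough to pay for the sharing.

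**Near-optimality Guarantee.**

**Theorem 5.1.** *For every prior and every $N\ge5$, the batch $S$ chosen by the heaviest-cell algorithm satisfies both*
$$G_{\rm avg}(S)>\left(1-\tfrac1e\right)\mathrm{OPT}_{\rm avg}\qquad\text{and}\qquad G_{\rm worst}(S)>\left(1-\tfrac1e\right)\mathrm{OPT}_{\rm worst}.$$
*For $N\le4$ and either one of the objectives, exhaustive search over the $O(|\mathcal X|^4)$ batches achieves the factor $2/3$.*

### 5.2 The Chain Algorithms

To improve the average case, we make the large splits first. Run Algorithm 1 for $K=\lceil\sqrt N\rceil$ steps with priority $\Delta(C)$. This gives a set $S_0$ and leaves $C_1,C_2,\dots$. From each leaf form a *chain*, with $C_{i,0}=C_i$ and with $C_{i,j+1}$ a heaviest child of $C_{i,j}$. Let $T_i(n)=\{x(C_{i,j}):0\le j<n\}$.

* **One batch.** Choose integers $n_i\ge0$ with $\sum_in_i\le N-K$ that minimize $\sum_iq(C_{i,n_i})^2$. Query $S_0\cup\bigcup_iT_i(n_i)$. Dynamic programming over $i$ and the budget spent finds the $n_i$ in polynomial time.
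* **Two batches.** Query $S_0$, find the leaf $C_i$ that contains $\omega$, and then query $T_i(N-K)$.

**Near-optimality Guarantee.** For $d\in\{1,2\}$ define
$$\psi_d(\rho)=\rho+\left(d^{-1/2}-\rho\right)e^{-1/d},\qquad\psi=\max\{\psi_1,\psi_2\}.$$
With $\rho=\sqrt{1-\gamma}$, let
$$\Phi_{\rm seq}(\gamma)=1-\psi_1(\rho)^2=\left(1-\tfrac1e\right)\gamma+\left(\tfrac1e-\tfrac1{e^2}\right)(1-\rho)^2,\qquad\Phi_{\rm one}(\gamma)=1-\psi(\rho)^2.$$

The lines $\psi_1$ and $\psi_2$ cross at $\rho_0=0.2556\ldots$, where both equal $0.5294\ldots$, and $\psi_2$ is the larger to the left of $\rho_0$. So the two curves agree for $\gamma\le\gamma_0=1-\rho_0^2$. They are increasing and end at $\Phi_{\rm seq}(1)=1-1/e^2$ and $\Phi_{\rm one}(1)=1-1/(2e)$. Since $\Phi_{\rm one}(\gamma_0)>0.71$, both exceed $(1-1/e)\gamma$ for every $\gamma>0$.

**Theorem 5.2.** *Let $N\ge5$, $\gamma=\mathrm{OPT}_{\rm avg}$ and $\rho=\sqrt{1-\gamma}$.*

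*(a) The one-batch chain algorithm has $G_{\rm avg}\ge(1-10/\sqrt N)\,\Phi_{\rm one}(\gamma)$.*

*(b) The two-batch chain algorithm has $G_{\rm avg}\ge(1-10/\sqrt N)\,\Phi_{\rm seq}(\gamma)$.*

*(c) Each of the two sequential algorithms of [1] has*
$$G_{\rm avg}\ge\left(1-\tfrac1e\right)\gamma+\left(\tfrac1e-\tfrac1{e^2}-\tfrac1N\right)(1-\rho)^2.$$

The second term in (c) is positive for all $N\ge5$. Thus (c) strengthens the average-case theorem of [1] for the original algorithm, and extends it to their worst-case algorithm.

### 5.3 Optimality of the Guarantees

A policy runs in polynomial time if each of its queries is computed deterministically in polynomial time from the instance and the earlier responses.

**Theorem 5.3.** *Assume $\mathrm P\ne\mathrm{NP}$, and fix $\gamma\in(0,1)$, $\zeta>0$ and $N_0$. Consider instances with $N\ge N_0$ whose prior is listed explicitly with rational weights.*

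*(a) No polynomial-time batch achieves $G_{\rm avg}\ge\Phi_{\rm one}(\gamma)+\zeta$ on all instances with $\gamma\le\mathrm{OPT}_{\rm avg}\le\gamma+\zeta$.*

*(b) No polynomial-time policy achieves $G_{\rm avg}\ge\Phi_{\rm seq}(\gamma)+\zeta$ on all those instances.*

*(c) For neither objective does a polynomial-time policy achieve the factor $1-1/e+\zeta$ on all instances.*

*This holds even with two labels and no abstention.*

By (c), any improvement of the factor $1-1/e$ must depend on the instance, as ours does.

Finally, a single batch never uses the responses, so it does not matter whether they are fully visible.

**Corollary 5.4.** *Run the single-batch algorithms with $\mathcal O=\mathcal Y\times\{0,1\}$ and $\omega(x)=(f(x),k(x))$. Then Theorems 5.1 and 5.2(a) hold for the utility as displayed in [1].*

## 6. Conclusion

We showed that one batch achieves both $(1-1/e)$ guarantees for Bayesian active learning with abstention feedbacks. We also found the optimal polynomial-time average-case guarantee, for large budgets, at every value of the optimum and for every number of rounds.

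These results concern the mass eliminated from the version space. They do not bound the remaining mass within a constant factor of its optimum, and interaction can matter greatly for that goal. We have not optimized the error term $10/\sqrt N$ or evaluated the algorithms experimentally.

## References

[1] C. V. Nguyen, L. S. T. Ho, H. Xu, V. Dinh, B. T. Nguyen. Bayesian active learning with abstention feedbacks. arXiv:1906.02179.

[2] D. Golovin, A. Krause. Adaptive submodularity: theory and applications in active learning and stochastic optimization. *JAIR*, 2011.

[3] N. V. Cuong, W. S. Lee, N. Ye, K. M. A. Chai, H. L. Chieu. Active learning for probabilistic hypotheses using the maximum Gibbs error criterion. *NIPS*, 2013.

[4] N. V. Cuong, W. S. Lee, N. Ye. Near-optimal adaptive pool-based active learning with general loss. *UAI*, 2014.

[5] H. Esfandiari, A. Karbasi, V. Mirrokni. Adaptivity in adaptive submodularity. arXiv:1911.03620.

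[6] S. Tang. Robust adaptive submodular maximization. arXiv:2107.11333.

[7] A. Asadpour, H. Nazerzadeh. Maximizing stochastic monotone submodular functions. *Management Science*, 2016.

[8] R. Ghuge, A. Gupta, V. Nagarajan. The power of adaptivity for stochastic submodular cover. arXiv:2106.16115.

[9] S. R. Kosaraju, T. M. Przytycka, R. Borgstrom. On an optimal split tree problem. *WADS*, 1999.

[10] S. Dasgupta. Analysis of a greedy active learning strategy. *NIPS*, 2004.

[11] M. Kearns, Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *STOC*, 1996.

[12] R. Li, P. Liang, S. Mussmann. A tight analysis of greedy yields subexponential time approximation for uniform decision tree. arXiv:1906.11385.

[13] U. Feige. A threshold of $\ln n$ for approximating set cover. *JACM*, 1998.

[14] V. T. Chakaravarthy, V. Pandit, S. Roy, P. Awasthi, M. Mohania. Decision trees for entity identification: approximation algorithms and hardness results. *PODS*, 2007.

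## Appendix A. Proofs

### A.1 Preliminaries

Write $a=1-1/N$ and $w=1-\mathrm{OPT}_{\rm worst}<1$. In Sections A.1–A.3, $\gamma=\mathrm{OPT}_{\rm avg}$ and $\rho=\sqrt{1-\gamma}$. Every policy has a leaf of mass at least $w$, and $\sum_Lq(L)^2\le\max_Lq(L)$. Therefore
$$1-w\le\gamma\le1-w^2.\tag{1}$$

**Lemma A.1.** *For every cell $C$, every policy of depth at most $n$ has a leaf $L$ with $q(C\cap L)\ge q(C)-n\Delta(C)$.*

*Proof.* Answer each query with its most probable response given $C$. Each answer excludes a part of $C$ of mass at most $\Delta(C)$. ∎

Define $\rho(C)=\big(\sum_Lq(C\cap L)^2\big)^{1/2}$, where $L$ ranges over the leaves of a fixed average-case optimal policy. This function is monotone in $C$, and it satisfies $\rho(C)\le q(C)$ and $\rho(\Omega)=\rho$. For any partition $\{C_i\}$ of $\Omega$,
$$\sum_i\rho(C_i)^2\le\rho^2,\qquad\sum_i\big(q(C_i)-\rho(C_i)\big)\le1-\rho\le\gamma.\tag{2}$$
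The first inequality holds because refining a partition decreases its sum of squared masses. The second is the triangle inequality $\rho\le\sum_i\rho(C_i)$.

Lemma A.1, applied to the two optimal policies, gives $N\Delta(C)\ge q(C)-w$ and $N\Delta(C)\ge q(C)-\rho(C)$. So every child $C'$ of $C$ satisfies
$$q(C')-w\le a\,(q(C)-w),\qquad q(C')\le a\,q(C)+\rho(C)/N.\tag{3}$$

### A.2 Proof of Theorem 5.1

Let $N\ge5$. In the tree built by the algorithm, let $z$ be the largest leaf mass and $Q$ the sum of the squared leaf masses. The tree has depth at most $N$, so $z\ge w$. By (1), it suffices to prove
$$z-w<(1-w)/e\qquad\text{and}\qquad Q-w^2<(1-w^2)/e.\tag{4}$$
If $z\le1/3$, then $Q\le z<1/e$ and (4) holds. Assume $z>1/3$.

Mark the $N$ split nodes and one leaf of mass $z$. The marked nodes form a rooted subtree with $N$ edges. Each has mass at least $z$, because the algorithm always splits a heaviest leaf. The terminal nodes of this subtree are disjoint cells, so there are at most two of them.

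**Case 1: the marked subtree is a path.** Let its masses be $1=u_0\ge\dots\ge u_N=z$. By (3), $z-w\le a^N(1-w)<(1-w)/e$.

Let $R_t$ be the sum of the squared masses of the unmarked children of node $t$. Then $Q=u_N^2+\sum_{t<N}R_t$. Those children are leaves, so each has mass at most $z\le u_{t+1}$.

Put $Z_t=u_t^2-w^2\ge0$, $y=e^{-1/N}$ and $\lambda=ey\in(1,3)$. We claim that
$$Z_{t+1}+\lambda R_t\le yZ_t,\tag{5}$$
with strict inequality when $Z_t>0$.

Write $u=u_t$, $D=u-u_{t+1}$ and
$$E=Z_t-Z_{t+1}-\lambda R_t=2uD-D^2-\lambda R_t.$$
We must show $E\ge(1-y)Z_t$. By (3), $D\ge D_0:=(u-w)/N$.

Suppose first that $D\le u/2$. Since $R_t\le D^2$, we have $E\ge\varphi(D):=2uD-(1+\lambda)D^2$. The function $\varphi$ is concave, so it suffices to check the endpoints $D_0$ and $u/2$. As $1+\lambda<N$,
$$\varphi(D_0)\ge D_0(u+w)=Z_t/N\ge(1-y)Z_t,$$
and the last step is strict if $Z_t>0$. At the other endpoint,
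$$\varphi(u/2)=\tfrac14(3-ey)u^2>(1-y)u^2\ge(1-y)Z_t,$$
because $(4-e)y\ge\frac45(4-e)>1$.

Now suppose that $D>u/2$, and put $u'=u_{t+1}<u/2$. Then $R_t\le u'D$, so
$$E\ge(u-u')\big(u-(\lambda-1)u'\big).$$
The right side decreases in $u'$ on $[0,u/2]$ and equals $\varphi(u/2)$ at $u'=u/2$. This proves (5).

Multiply (5) by $y^{N-1-t}$ and sum over $0\le t<N$. Since $\lambda y^{N-1-t}=y^{-t}\ge1$ and $Z_0>0$,
$$Q-w^2=Z_N+\sum_tR_t<y^NZ_0=(1-w^2)/e.$$

**Case 2: the marked subtree branches once.** Now $w\le z\le1/2$. Let the branching node have depth $s$ and mass $u$. Let its marked children have masses $v_1,v_2$, with $i$ and $j$ further marked edges below them. Then $s+i+j=N-2$. By (3),
$$(z-w)(a^{-i}+a^{-j})\le v_1+v_2-2w\le u-2w\le a^s(1-w)-w\le a^s(1-2w).$$
The AM–GM inequality gives $z-w\le\frac12a^{(N-2)/2}(1-2w)$.

The coefficient $\frac12a^{(N-2)/2}$ is $\frac12(4/5)^{3/2}<0.36$ for $N=5$, and at most $\frac12e^{-1/3}<0.36$ for $N\ge6$. Hence
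$$z-w\le0.36(1-2w)<(1-w)/e,\qquad 0<z-\tfrac13\le\tfrac2{75}+0.28w.$$

The leaf masses are at most $z\in(1/3,1/2]$ and sum to one, so they are majorized by $(z,z,1-2z)$. Using $(p+p')^2\le5p^2+\frac54p'^2$, we get
$$Q\le2z^2+(1-2z)^2=\tfrac13+6\left(z-\tfrac13\right)^2\le0.355+0.588w^2<\tfrac1e+\left(1-\tfrac1e\right)w^2.$$
This completes the proof of (4).

**Budgets $N\le4$.** We show that suitable batches exist. Fix a worst-case optimal tree.

*Average case.* Follow heaviest children from the root to a leaf, and take the queries on this path. Consider a step from mass $u$ to mass $u'=u-D$. The squared masses of the other children sum to at most
$$D\min\{D,u'\}\le(u^2-u'^2)/3.$$
The path ends at mass at most $w$. Summing over its steps gives $G_{\rm avg}\ge\frac23(1-w^2)\ge\frac23\gamma$.

*Worst case.* We need a batch whose cells all have mass at most $\theta=w+(1-w)/3$. The nodes of mass above $\theta$ are internal, and they form a rooted subtree with at most two terminal nodes. If it is a path, take its queries.

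Otherwise it branches at some depth $s$ into $V_1,V_2$, of masses $v_1\ge v_2>\theta$. Then
$$v_1<\tfrac23,\qquad v_1-w\le\tfrac23(1-w),\qquad v_2-w\le\tfrac12(1-w).$$
Put $n=N-s-1\in\{1,2,3\}$.

* If $n=1$, take the $s$ queries above the branching node and the queries at $V_1$ and $V_2$. A resulting cell inside the branching node has mass at most $2w+1-v_1-v_2<\theta$. Every other cell lies in a node of mass at most $\theta$.
* If $n\in\{2,3\}$, take the $s+1$ queries up to and including the branching node. Apply Lemma A.1 to the subtree below $V_i$. It shows that a split inside $V_i$ multiplies the excess of the mass over $w$ by at most $1-1/n$. Make $n-1$ splits along heaviest children in $V_1$, and one split in $V_2$. The two excesses are multiplied by at most $1/2$ and $2/3$, so both masses fall to at most $\theta$. All other children have mass at most $v_1/2<\theta$. ∎

### A.3 Proof of Theorem 5.2

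The one-batch curve comes from the following inequality.

**Lemma A.2.** *Let $\tau_1,\dots,\tau_m>0$ sum to one, and put*
$$A=\sum_i\sqrt{\tau_i}\,e^{\tau_i},\qquad B=\Big(\sum_i(e^{\tau_i}-1)^2\Big)^{1/2}.$$
*Then $\psi(r)A-rB\ge1$ for all $r\in[0,1]$.*

*Proof.* Let $(A_1,B_1)=(e,\,e-1)$ and $(A_2,B_2)=\big(\sqrt{2e},\,\sqrt2(\sqrt e-1)\big)$. Then $\psi_d(r)A_d-rB_d=1$ for all $r$.

The function $e^\tau/\sqrt\tau$ decreases on $(0,1/2]$ and has its global minimum $A_2$ at $1/2$. So $A\ge A_2$, which settles $r=0$. As $\psi$ is linear on $[0,\rho_0]$ and on $[\rho_0,1]$, it remains to treat $r=\rho_0$ and $r=1$. We will use $\psi(1)=1$ and
$$0.4<\rho_0/\psi(\rho_0)<0.5.\tag{6}$$

The function $(e^\tau-1)^2/\tau$ is increasing. If all $\tau_i\le1/2$, this gives $B\le B_2$, and the claim follows from $\psi\ge\psi_2$.

Otherwise let $t>1/2$ be the largest entry. By the two monotonicity facts, merging the other entries does not increase $A$ and does not decrease $B$. So we may assume $\tau=(t,1-t)$ with $1/2<t\le1$.

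*The range $t\le0.9$.* Put $s=2t-1$ and $v=s^2\le0.64$. Expanding gives
$$A^2=e\big(\cosh s+s\sinh s+\sqrt{1-v}\big),\qquad B^2=2e\cosh s-4\sqrt e\cosh(s/2)+2.$$
We have $\cosh s+s\sinh s\ge1+\frac32v+\frac5{24}v^2$ and
$$\sqrt{1-v}=1-\frac v2-\frac{v^2}{2(1+\sqrt{1-v})^2}\ge1-\frac v2-\frac{v^2}5.$$
Therefore
$$A\ge A_2\sqrt{1+v/2}\ge A_2(1+0.23v)\ge A_2+0.53v.$$
Also $\cosh s\le1+v/2+v^2/20$ and $\cosh(s/2)\ge1+v/8$. Since $B_2>0.917$,
$$B^2\le B_2^2+1.9v+0.28v^2\le(B_2+1.04v)^2.$$
At $r=\rho_0$, (6) now gives
$$\psi(r)A-rB\ge1+v\big(0.53\,\psi(r)-1.04\,r\big)\ge1.$$
At $r=1$, we get $A-B\ge\sqrt2-0.51\cdot0.64>1$.

*The range $t>0.9$.* Put $\delta=1-t<0.1$. The function $\sqrt t\,e^t$ is convex on $[1/2,1]$, so its tangent at $1$ gives $\sqrt t\,e^t\ge e-\frac32e\delta$. Also $\sqrt\delta\,e^\delta\ge\sqrt{10}\,e^{0.1}\delta\ge3.49\delta$. Hence $A\ge A_1-0.6\delta$.

Next, $B\le e^{1-\delta}+e^\delta-2$. This function is convex, and its chord over $[0,0.1]$ has slope below $-1.5$. Hence $B\le B_1-1.5\delta$.

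For $r\in\{\rho_0,1\}$ we have $\psi(r)=\psi_1(r)$ and $r\ge0.4\,\psi(r)$. So
$$\psi(r)A-rB\ge1+\delta\big(1.5r-0.6\,\psi(r)\big)\ge1.\qquad∎$$

**The initial splits.** Let $\eta=\max_i\Delta(C_i)$. We claim that $\eta\le2\gamma/K$.

By the priority rule and the monotonicity of $\Delta$, each of the $K$ split cells had $\Delta\ge\eta$. Consider the potential $\sum_C(q(C)-\eta/2)_+$, summed over the current leaves.

A split cell has mass $u\ge\eta$ and contributes $u-\eta/2$. Its children together contribute at most $u-\eta$. This is clear if at least two of them have mass above $\eta/2$, and otherwise it holds because each child has mass at most $u-\eta$. So every split lowers the potential by at least $\eta/2$.

The potential starts at $1-\eta/2$. It ends at no less than $w-\eta/2$, because the tree has depth at most $N$. Thus $K\eta/2\le1-w\le\gamma$, as claimed.

**The chains.** Put $u_i=q(C_i)$ and $r_i=\rho(C_i)$. By (3) and the monotonicity of $\rho(\cdot)$,
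$$q(C_{i,n})\le r_i+(u_i-r_i)e^{-n/N}.\tag{7}$$
Every child that leaves a chain has mass at most $\eta$, so the squared masses of all such children sum to at most $\eta$.

Suppose that chain $i$ is followed for $n_i$ steps, and let $m_i=q(C_{i,n_i})$. The responses determine whether $\omega$ lies in some $C_{i,n_i}$ or in a child that left a chain, and in which one. So
$$G_{\rm avg}\ge1-\|m\|_2^2-2\gamma/\sqrt N.\tag{8}$$

**Part (a).** For each $\xi>0$, the equation
$$r_i+(u_i-r_i)e^{-\tau_i}=\xi\sqrt{\tau_i}\tag{9}$$
has a unique solution $\tau_i>0$, since the left side is positive and nonincreasing in $\tau_i$. This solution is continuous in $\xi$. It tends to $\infty$ as $\xi\to0$ and to $0$ as $\xi\to\infty$. Choose $\xi$ so that $\sum_i\tau_i=1$.

Multiply (9) by $e^{\tau_i}$ and sum over $i$. The Cauchy–Schwarz inequality and (2) give
$$1=\sum_iu_i=\xi A-\sum_ir_i(e^{\tau_i}-1)\ge\xi A-\rho B.$$
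By Lemma A.2, $\xi\le\psi(\rho)$.

The allocation $n_i=\lfloor\tau_i(N-K)\rfloor$ is feasible, and $n_i/N\ge\tau_i-(K+1)/N\ge\tau_i-2/\sqrt N$. The function $e^{-t}$ is decreasing and 1-Lipschitz for $t\ge0$, so (7) and (9) give
$$m_i\le\xi\sqrt{\tau_i}+2(u_i-r_i)/\sqrt N.$$
By (2), $\|m\|_2\le\psi(\rho)+2\gamma/\sqrt N$. Since $\|m\|_2\le1$, it follows that $\|m\|_2^2\le\psi(\rho)^2+4\gamma/\sqrt N$. The allocation chosen by the algorithm is at least as good.

Now (8) gives $G_{\rm avg}\ge\Phi_{\rm one}(\gamma)-6\gamma/\sqrt N$. Finally, $6\gamma\le10\,\Phi_{\rm one}(\gamma)$ because $\Phi_{\rm one}(\gamma)\ge(1-1/e)\gamma$.

**Part (b).** Here $n_i=N-K$ for every $i$, so (7) gives
$$m_i\le(1-1/e)r_i+u_i/e+2(u_i-r_i)/\sqrt N.$$
By (2) and the triangle inequality, $\|m\|_2\le\psi_1(\rho)+2\gamma/\sqrt N$. We conclude as in (a).

**Part (c).** Let $C$ be a cell of mass $u$, and put $D=(u-\rho(C))/N\le u/2$. By (3), the children of $C$ have mass at most $u-D$. So their squared masses sum to at most $(u-D)^2+D^2$. The average-case criterion minimizes this sum, so it obeys the same bound.

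Let $X_t$ be the Euclidean norm of the vector of cell masses at depth $t$ of either greedy tree. Sum the bound over these cells and use (2) and the triangle inequality:
$$X_{t+1}^2\le(aX_t+\rho/N)^2+(1-\rho)^2/N^2.$$
Put $\xi_t=\rho+(1-\rho)a^t$, so that $\xi_0=X_0=1$ and $\xi_{t+1}=a\xi_t+\rho/N$. For $X\ge\xi\ge\rho$,
$$(aX+\rho/N)^2-(a\xi+\rho/N)^2=a(X-\xi)\big(a(X+\xi)+2\rho/N\big)\le X^2-\xi^2.$$
For $0\le X\le\xi$, the left side is nonpositive. Induction gives $X_t^2\le\xi_t^2+t(1-\rho)^2/N^2$. Since $\xi_N\le\psi_1(\rho)$,
$$G_{\rm avg}=1-X_N^2\ge\Phi_{\rm seq}(\gamma)-(1-\rho)^2/N.\qquad∎$$

### A.4 Proof of Theorem 5.3

We use the gap form of Feige's theorem [13, Theorem 5.3 and its proof]. For every fixed $\varepsilon'>0$, given a family $\mathcal S$ of subsets of $U$ and an integer $\kappa$, it is NP-hard to distinguish the following cases:

* some $\kappa$ sets cover $U$, in which case we call the instance *coverable*;
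* any $\kappa$ sets leave at least a fraction $1/e-\varepsilon'$ of $U$ uncovered.

**Good subfamilies.** Fix $\varepsilon\in(0,1/10)$. Call a subfamily of $j\le\kappa+1$ sets *good* if it leaves less than a fraction $e^{-j/\kappa}-\varepsilon$ uncovered. Suppose that a polynomial-time procedure outputs a list containing a good subfamily on every coverable instance with $\kappa\ge\max\{N_0,2/\varepsilon\}$. We show that P = NP.

If $j\le\kappa$, add $\kappa-j$ sets greedily. On a coverable instance, each one multiplies the uncovered fraction by at most $1-1/\kappa$. If $j=\kappa+1$, delete the set that uniquely covers the fewest elements. This loses a fraction of at most $1/(\kappa+1)<\varepsilon/2$.

Either way, a good subfamily yields $\kappa$ sets that leave at most a fraction $(1-\varepsilon)/e$ uncovered. This decides the gap problem with $\varepsilon'=\varepsilon/3$. Smaller values of $\kappa$ are handled by enumeration.

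It therefore suffices to derive such a procedure from any algorithm that violates the theorem. A single set with more than $2\varepsilon|U|$ elements is already good, so we assume there is none.

**The instance.** Fix $d\in\{1,2\}$ and a rational $\alpha\in(0,1/d)$. The hypotheses are the pairs $(i,v)$ with $1\le i\le d$ and $v\in U\cup\{*\}$. The pair $(i,*)$ has mass $\alpha$, and every other pair has mass $(1/d-\alpha)/|U|$.

The pool contains an example $x_0$, which $(i,v)$ labels $i$. It also contains an example $x_{i,S}$ for each $i$ and each $S\in\mathcal S$. This example has label 2 under the hypotheses $(i,v)$ with $v\in S$, and label 1 under all others. There is no abstention, and $N=\kappa+1$.

Put $\rho'=\alpha\sqrt d$. On a coverable instance, a policy can query $x_0$ and then a cover in the copy it reveals. This isolates each $(i,*)$ and leaves all other cells with mass at most $2\varepsilon$. No policy can divide the mass of $(i,*)$. Hence
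$$1-\rho'^2-2\varepsilon\le\mathrm{OPT}_{\rm avg}\le1-\rho'^2.\tag{10}$$

Given a batch, list for each copy $i$ the $j_i$ sets queried in that copy. Given a sequential policy, we use only $d=1$, and we list the $j_1$ sets it queries when answered according to $(1,*)$. In both cases $\sum_ij_i\le\kappa+1$.

Suppose that no listed subfamily is good. Then the hypotheses of copy $i$ that reach the same leaf as $(i,*)$ have total mass
$$m_i\ge\alpha+(1/d-\alpha)e^{-j_i/\kappa}-\varepsilon.$$
By the Cauchy–Schwarz inequality, convexity, and $1/\kappa\le\varepsilon/2$,
$$\|m\|_2\ge\sqrt d\left(\alpha+(1/d-\alpha)e^{-(\kappa+1)/(d\kappa)}-\varepsilon\right)\ge\psi_d(\rho')-2\varepsilon>0.\tag{11}$$
Also $G_{\rm avg}\le1-\|m\|_2^2$.

**Parts (a) and (b).** Let $\rho=\sqrt{1-\gamma}$. For (b), take $d=1$. For (a), take the $d$ that maximizes $\psi_d(\rho)$. If this is $d=2$, then $\rho\le\rho_0$, so in all cases $\rho<1/\sqrt d$.

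Choose $\alpha$ with $\rho'$ slightly below $\rho$, and then choose $\varepsilon$ small, so that
$$2\varepsilon\le\rho^2-\rho'^2\le\zeta,\qquad(\psi_d(\rho')-2\varepsilon)^2>\psi_d(\rho)^2-\zeta.$$
By (10), $\gamma\le\mathrm{OPT}_{\rm avg}\le\gamma+\zeta$. By (11), an algorithm that achieves $1-\psi_d(\rho)^2+\zeta$ must list a good subfamily.

**Part (c).** The average case follows from (b), applied with a small $\gamma$ and slack $\zeta\gamma/2$, because $\Phi_{\rm seq}(\gamma)/\gamma\to1-1/e$ as $\gamma\to0$.

For the worst case, take $d=1$, $\alpha=1/2$ and $\varepsilon<\zeta/4$. A coverable instance has $\mathrm{OPT}_{\rm worst}=1/2$. If no good subfamily is listed, (11) gives
$$G_{\rm worst}\le1-m_1\le\tfrac12(1-1/e)+2\varepsilon<\tfrac12(1-1/e+\zeta).\qquad∎$$

### A.5 Proof of Corollary 5.4

Consider the enriched problem in which a query reveals the pair $(f(x),k(x))$. Every real policy is also a policy for this problem, one whose choices ignore the withheld labels. Its objectives there are exactly its objectives under the utility displayed in [1]. So the enriched optima are at least the optima for the displayed utility.

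A batch computed for the enriched problem can be submitted to the real labeler, and it keeps its value. The claim follows from Theorems 5.1 and 5.2(a), since $\Phi_{\rm one}$ is increasing. ∎
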